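\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\bmat}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\spn}{span}

\title{Mechanical normal form of descriptor systems\\ with position and velocity outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Necessary and sufficient rank conditions are derived under which a real linear time-invariant descriptor system is equivalent to a set of second order equations in which prescribed outputs measure positions and velocities. The system may be singular, rectangular, uncontrollable and unobservable, and the order two may be replaced by any $k\geq2$ that divides the number of states. The result extends and corrects a theorem of Mayet and Kammermeier. Whenever the conditions hold, almost every matrix of an explicit linear space is a valid transformation. If the velocities are replaced by derivatives of order $k-1$, with $k$ part of the data, the existence question becomes at least as hard as deciding whether a linear space of matrices contains an invertible one.
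\end{abstract}

\section{Introduction}
Identification and model reduction usually deliver first order equations, even when the plant is a mechanical structure. Methods that exploit second order structure, e.g.\ those of~\cite{meyer1996,dorschky2020}, need a splitting of the state into coordinates and their velocities. Such a splitting should respect the sensors: a measured displacement should depend on the coordinates only, and a measured velocity on their derivatives only. It should also be available for models with constraints or massless nodes, which are descriptor systems with a singular leading matrix.

Salimbahrami and Lohmann~\cite{salimbahrami2004} obtained a second order form with position output for controllable single-input single-output systems of even dimension whose first Markov parameter vanishes. For generalized state-space systems with position outputs, a note of Chahlaoui and Van Dooren~\cite{chahlaoui2008} restates the problem as the search for a matrix subject to rank constraints. Mayet and Kammermeier~\cite{mayet2021} proposed an explicit criterion for several inputs. They impose nothing on the outputs, require an invertible leading matrix, and leave the singular case to future work. Their criterion turns out to be neither necessary nor sufficient, see App.~\ref{app:examples}. In the absence of outputs, a correct answer can be deduced from the description of all eigenstructures of matrix polynomials of given degree by De Ter\'an, Dopico and Van Dooren~\cite{deteran2015}. That description does not locate prescribed outputs among the coordinates and velocities. Symmetry and definiteness of the coefficients are a separate matter, treated for co-located systems in~\cite{dorschky2020}. As in~\cite{mayet2021}, they are not required here.

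In this work the existence question is answered for all real linear time-invariant descriptor systems, with position and velocity outputs prescribed simultaneously, and for every order $k\geq2$ (Thm.~\ref{thm:main}). The main difficulty is that the outputs do not determine the coordinates that carry them. An algebraic constraint may be added to the derivative of a position, a conserved quantity may be added to the primitive of a velocity, and two sensors may or may not share a coordinate. These choices are controlled by an exact rank formula (Lem.~\ref{lem:rank}). Sec.~\ref{sec:num} turns the proof into an algorithm and shows why higher derivatives are harder to prescribe than velocities.

\section{Mechanical Normal Form}\label{sec:form}
Consider the system
\begin{align}
\vec{F}\dot{\vec{x}}=\vec{A}\vec{x}+\vec{B}\vec{u}\,,\qquad \vec{y}_0=\vec{C}_0\vec{x}\,,\qquad \vec{y}_1=\vec{C}_1\vec{x}\,,
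\label{equ:sys}
\end{align}
with constant real matrices, $\vec{F},\vec{A}\in\R^{\ell\times n}$, and $n=km$, where $k\geq2$. Put $p=\rank\vec{B}$ and $r_i=\rank\vec{C}_i$. Each of these ranks may be zero. Feed-through terms are not affected by the transformations below and are omitted. The system has a \emph{mechanical normal form of order $k$} if there are invertible real matrices $\vec{S}$ and $\vec{T}$ such that
\begin{subequations}\label{equ:form}
\begin{gather}
\vec{S}\vec{F}\vec{T}^{-1}=\bmat{\vec{I}_{n-m}&\vec{0}\\ \vec{0}&\vec{M}},\quad
\vec{S}\vec{A}\vec{T}^{-1}=\bmat{\vec{0}&\vec{I}_{n-m}\\ -\vec{K}_0&-\bmat{\vec{K}_1&\cdots&\vec{K}_{k-1}}},\quad
\vec{S}\vec{B}=\bmat{\vec{0}\\ \hat{\vec{B}}},\\
\vec{C}_0\vec{T}^{-1}=\bmat{\hat{\vec{C}}_0&\vec{0}&\cdots&\vec{0}},\qquad
\vec{C}_1\vec{T}^{-1}=\bmat{\vec{0}&\hat{\vec{C}}_1&\vec{0}&\cdots&\vec{0}},
\end{gather}
\end{subequations}
where $\vec{M}$, $\vec{K}_j$ and $\hat{\vec{C}}_i$ have $m$ columns. For the first $m$ components $\vec{q}$ of $\vec{T}\vec{x}$ this reads
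\begin{align*}
\vec{M}\vec{q}^{(k)}+\vec{K}_{k-1}\vec{q}^{(k-1)}+\dots+\vec{K}_0\vec{q}=\hat{\vec{B}}\vec{u}\,,\qquad
\vec{y}_0=\hat{\vec{C}}_0\vec{q}\,,\qquad \vec{y}_1=\hat{\vec{C}}_1\dot{\vec{q}}\,.
\end{align*}
If $\vec{F}=\vec{I}$, then $\vec{M}$ is invertible and can be normalized to $\vec{I}$, which gives $\vec{S}=\vec{T}$. The problem of~\cite{mayet2021} is therefore the case $\vec{F}=\vec{I}$, $k=2$, $r_0=r_1=0$.

The rows of $\vec{T}$ lie in $\mc{V}=\R^{1\times n}$. The input-free equations $\vec{v}\dot{\vec{x}}=\vec{w}\vec{x}$ contained in Eq.~\eqref{equ:sys} form the linear relation (cf.~\cite{berger2016} for this view of a pencil)
\begin{align*}
\Gamma=\{(\vec{z}\vec{F},\vec{z}\vec{A}):\vec{z}\in\R^{1\times\ell},\ \vec{z}\vec{B}=\vec{0}\}\subseteq\mc{V}\times\mc{V}\,.
\end{align*}
A \emph{chain} is a sequence $(\vec{v}_0,\dots,\vec{v}_{k-1})$ with $(\vec{v}_{j-1},\vec{v}_j)\in\Gamma$ for $1\leq j<k$. It has the \emph{position entry} $\vec{v}_0$, the \emph{velocity entry} $\vec{v}_1$ and the \emph{tail} $(\vec{v}_1,\dots,\vec{v}_{k-1})$. The chains form a vector space $\mc{C}$, and $\pi_j:\mc{C}\to\mc{V}$ selects the entry $\vec{v}_j$. For $k=2$ one simply has $\mc{C}=\Gamma$. A \emph{chain basis} consists of $m$ chains whose $km$ entries form a basis of $\mc{V}$. Let $\mc{U}_i$ be the row space of $\vec{C}_i$. The following reformulation extends those of~\cite{chahlaoui2008,mayet2021}.

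\begin{lemma}\label{lem:basis}
The normal form exists iff there is a chain basis such that $\mc{U}_0$ lies in the span of its position entries and $\mc{U}_1$ lies in the span of its velocity entries.
\end{lemma}
\begin{proof}
Split $\vec{T}$ into blocks $\vec{X}_0,\dots,\vec{X}_{k-1}$ of $m$ rows, and the first $n-m$ rows of $\vec{S}$ into blocks $\vec{Z}_0,\dots,\vec{Z}_{k-2}$. Eq.~\eqref{equ:form} gives
\begin{align}
\vec{Z}_j\vec{F}=\vec{X}_j\,,\qquad \vec{Z}_j\vec{A}=\vec{X}_{j+1}\,,\qquad \vec{Z}_j\vec{B}=\vec{0}\,,
\label{equ:Z}
\end{align}
and $\vec{C}_i=\hat{\vec{C}}_i\vec{X}_i$. Hence corresponding rows of the $\vec{X}_j$ form the required chains. Conversely, a chain basis defines an invertible $\vec{T}$ and matrices $\vec{Z}_j$ that satisfy Eq.~\eqref{equ:Z}. The rows of all $\vec{Z}_j$ together are independent, because their products with $\vec{F}$ are. Complete them to an invertible $\vec{S}$. Subtracting combinations of the upper rows from the lower rows clears the lower left block of $\vec{S}\vec{F}\vec{T}^{-1}$ and yields Eq.~\eqref{equ:form}.
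\end{proof}

The chain basis will be built in two stages. Chains that carry the outputs are selected first, and they are then completed.

\subsection{Candidates for the Measured Coordinates}
The chains that can carry an output form the spaces
\begin{align*}
\mc{C}_0=\{\vec{c}\in\mc{C}:\pi_0\vec{c}\in\mc{U}_0\}\,,\qquad \mc{C}_1=\{\vec{c}\in\mc{C}:\pi_1\vec{c}\in\mc{U}_1\}\,.
\end{align*}
A chain in their intersection can serve two sensors. Accordingly, define
\begin{align}
t=\min\{\dim\pi_0(\mc{C}_0\cap\mc{C}_1),\ \dim\pi_1(\mc{C}_0\cap\mc{C}_1)\}\,,\qquad r=r_0+r_1-t\,.
\label{equ:r}
\end{align}
Note that $t\leq\min\{r_0,r_1\}$. A \emph{candidate} is a list of $r$ chains taken from the vector space
\begin{align}
\Omega=(\mc{C}_0\cap\mc{C}_1)^{t}\times\mc{C}_1^{\,r_1-t}\times\mc{C}_0^{\,r_0-t}\,,
\label{equ:Omega}
\end{align}
whose three factors are called groups I, II and III. The span of all entries of a candidate is denoted by $\mc{W}$, and the span of the entries of its tails by $\mc{T}$.

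Throughout, \emph{almost all} means all outside the zero set of a nonzero polynomial. If vectors depend linearly on a parameter, a lower bound on their rank that holds for one parameter holds for almost all. Finitely many such bounds can therefore be established separately and then used together. For example, suppose that $\mc{U}_i\subseteq\pi_i\mc{C}$, that is $\pi_i\mc{C}_i=\mc{U}_i$, for $i=0,1$. By the definition of $t$, each half of the following property holds for some candidate, so both hold for almost all:
\begin{itemize}
\item[(B)] The position entries of groups I and III form a basis of $\mc{U}_0$, and the velocity entries of groups I and II form a basis of $\mc{U}_1$.
\end{itemize}

The room available for the other entries is described by
\begin{subequations}\label{equ:flag}
\begin{gather}
\mc{Z}=\pi_0\mc{C}_0+\pi_0\mc{C}_1\,,\qquad \mc{Y}_0=\{\vec{0}\}\,,\qquad \nu_0=0\,,\\
\mc{Y}_{2j-1}=\mc{Y}_{2j-2}+\pi_j\mc{C}_1\,,\qquad \nu_{2j-1}=(j-1)r+r_1\,,\\
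\mc{Y}_{2j}=\mc{Y}_{2j-1}+\pi_j\mc{C}_0\,,\qquad \nu_{2j}=jr\,,
\end{gather}
\end{subequations}
for $1\leq j<k$. All position entries of a candidate lie in $\mc{Z}$, and at least $\nu_h$ of its $(k-1)r$ tail entries lie in $\mc{Y}_h$. Although the entries of a chain cannot be chosen independently, these inclusions are the only restriction on the rank of the tails.

\begin{lemma}[Rank formula]\label{lem:rank}
Suppose that $\mc{U}_i\subseteq\pi_i\mc{C}$ for $i=0,1$, and let $\mc{L}$ be a subspace of $\mc{V}$. Then almost all candidates satisfy
\begin{align}
\dim(\mc{L}+\mc{T})=\min_{0\leq h\leq 2k-2}\left\{\dim(\mc{L}+\mc{Y}_h)+(k-1)r-\nu_h\right\}.
\label{equ:rank}
\end{align}
\end{lemma}
The proof is given in App.~\ref{app:rank}.

\subsection{Completion of the Transformation}
The obstacles to completing a candidate are spectral. Define
\begin{align*}
\mc{R}_\lambda=\spn\{\lambda\vec{v}-\vec{w}:(\vec{v},\vec{w})\in\Gamma\}\quad(\lambda\in\Cx)\,,\qquad
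\mc{R}_\infty=\{\vec{v}:(\vec{v},\vec{w})\in\Gamma\}\,.
\end{align*}
For non-real $\lambda$, spans and dimensions are taken in the complexification of $\mc{V}$. Every chain satisfies
\begin{align}
\vec{v}_j\equiv\lambda^j\vec{v}_0 \pmod{\mc{R}_\lambda}\,,\qquad
\vec{v}_1,\dots,\vec{v}_{k-1}\in\mc{R}_0\,,\qquad
\vec{v}_0,\dots,\vec{v}_{k-2}\in\mc{R}_\infty\,.
\label{equ:cong}
\end{align}
Thus one chain contributes at most one dimension modulo any $\mc{R}_\lambda$. The next lemma, proved in App.~\ref{app:completion}, shows that this count decides the completion.

\begin{lemma}[Completion]\label{lem:completion}
Suppose that $\sum_j\pi_j\mc{C}=\mc{V}$. Let any $\rho$ chains with $k\rho$ independent entries be given, and let $\mc{W}$ be the span of these entries. If $\codim(\mc{R}_\lambda+\mc{W})\leq m-\rho$ for all $\lambda\in\Cx\cup\{\infty\}$, then the given chains are part of a chain basis.
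\end{lemma}

The two stages combine to the main result.

\begin{theorem}[Mechanical Normal Form]\label{thm:main}
Let $n=km$ with $k\geq2$, and let $r$, $\mc{Z}$, $\mc{Y}_h$ and $\nu_h$ be defined by Eqs.~\eqref{equ:r} and~\eqref{equ:flag}. The system in Eq.~\eqref{equ:sys} has a mechanical normal form of order $k$, with position output $\vec{y}_0$ and velocity output $\vec{y}_1$, iff the following conditions hold:
\begin{itemize}
\item[\upshape(N1)] $\sum_j\pi_j\mc{C}=\mc{V}$, \ $\mc{U}_0\subseteq\pi_0\mc{C}$ \ and \ $\mc{U}_1\subseteq\pi_1\mc{C}$.
\item[\upshape(N2)] $\dim(\mc{U}_0+\mc{Y}_h)\geq r_0+\nu_h$ \ and \ $\dim(\mc{Z}+\mc{Y}_h)\geq r+\nu_h$ \ for $0\leq h\leq2k-2$.
\item[\upshape(N3)] For all $\lambda\in\Cx\setminus\{0\}$,
\[
\rank\bmat{\lambda\vec{F}-\vec{A}&\vec{B}\\ \vec{C}_0&\vec{0}\\ \vec{C}_1&\vec{0}}\geq n-m+p+r\,.
\]
\item[\upshape(N4)] $\codim(\mc{R}_0+\mc{U}_0)\leq m-r_0$ \ and \ $\codim(\mc{R}_0+\mc{Z})\leq m-r$.
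\item[\upshape(N5)] $\codim\mc{R}_\infty\leq m$, \ $\codim(\mc{R}_\infty+\mc{Y}_{2k-3})\leq m-r_1$ \ and \ $\codim(\mc{R}_\infty+\mc{Y}_{2k-2})\leq m-r$.
\end{itemize}
In this case $r\leq m$, and almost every element of $\Omega\times\mc{C}^{m-r}$ is a chain basis that yields the normal form.
\end{theorem}

\begin{proof}
The matrix in (N3) has rank $p+\dim(\mc{R}_\lambda+\mc{U}_0+\mc{U}_1)$. Hence (N3) is equivalent to
\begin{align}
\codim(\mc{R}_\lambda+\mc{U}_0+\mc{U}_1)\leq m-r\qquad\text{for }\lambda\in\Cx\setminus\{0\}\,.
\label{equ:N3}
\end{align}

\emph{Necessity.} Let $\mc{S}\subseteq\mc{C}$ be spanned by a chain basis as in Lem.~\ref{lem:basis}. Every $\pi_j$ is injective on $\mc{S}$, and $\mc{V}=\bigoplus_j\pi_j\mc{S}$ with $\mc{U}_i\subseteq\pi_i\mc{S}$. This gives (N1). The spaces $\mc{S}_i=\mc{S}\cap\mc{C}_i$ have dimension $r_i$. Injectivity of $\pi_0$ and $\pi_1$ implies $\dim(\mc{S}_0\cap\mc{S}_1)\leq t$, so that $\mc{S}'=\mc{S}_0+\mc{S}_1$ has dimension at least $r$. Now (N2) follows from
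\begin{align*}
\mc{Z}\supseteq\pi_0\mc{S}'\supseteq\mc{U}_0\,,\qquad
\mc{Y}_{2j-1}\supseteq\pi_j\mc{S}_1\oplus\bigoplus_{i=1}^{j-1}\pi_i\mc{S}'\,,\qquad
\mc{Y}_{2j}\supseteq\bigoplus_{i=1}^{j}\pi_i\mc{S}'\,.
\end{align*}
The same inclusions give (N4) and (N5), because $\mc{R}_0$ contains $\pi_j\mc{S}$ for $j\geq1$ and $\mc{R}_\infty$ contains $\pi_j\mc{S}$ for $j\leq k-2$. For finite $\lambda\neq0$, Eq.~\eqref{equ:cong} shows that $\pi_0$ maps $\mc{S}$ onto $\mc{V}/(\mc{R}_\lambda+\mc{U}_0+\mc{U}_1)$ and that this map vanishes on $\mc{S}'$. This proves Eq.~\eqref{equ:N3}.

\emph{Sufficiency.} It is first shown that some candidate has independent entries. By (N1), (N2) and Lem.~\ref{lem:rank}, applied to $\mc{L}=\mc{U}_0$ and to $\mc{L}=\mc{Z}$, there is a candidate with property (B) and
\begin{align}
\dim(\mc{U}_0+\mc{T})=r_0+(k-1)r\,,\qquad \dim(\mc{Z}+\mc{T})\geq kr\,.
\label{equ:two}
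\end{align}
Thus its entries other than the position entries of group II are independent. Let $\mc{K}=\{\vec{v}:(\vec{v},\vec{0})\in\Gamma\}$. By (B), every chain of $\mc{C}_1$ is a combination of groups I and II plus a chain with zero velocity entry, and the position entry of the latter lies in $\mc{K}$. Therefore $\mc{Z}+\mc{T}\subseteq\mc{W}+\mc{K}$.

Suppose that $\dim\mc{W}<kr$. Then some position entry of group II is a combination of the remaining entries, and by Eq.~\eqref{equ:two} there is a vector $\vec{v}\in\mc{K}\setminus\mc{W}$. Add $(\vec{v},\vec{0},\dots,\vec{0})\in\mc{C}_1$ to the chain in question. This raises $\dim\mc{W}$ by one and preserves (B) and $\mc{T}$. Repetition leads to $\dim\mc{W}=kr$. Hence $r\leq m$, and almost all candidates have independent entries and property (B).

Next, the bound $\codim(\mc{R}_\lambda+\mc{W})\leq m-r$ is checked. For all finite $\lambda\neq0$ at once, it follows from (B) and Eq.~\eqref{equ:N3}. For $\lambda=\infty$, apply Lem.~\ref{lem:rank} to $\mc{L}=\mc{R}_\infty$. The number $(k-1)r-\nu_h$ is at least $r$ for $h\leq2k-4$, equals $r-r_1$ for $h=2k-3$, and vanishes for $h=2k-2$. By (N5), the minimum in Eq.~\eqref{equ:rank} is thus at least $n-m+r$. For $\lambda=0$, note that the position entries of group II are $r-r_0$ freely chosen vectors of $\pi_0\mc{C}_1$. By (B) and (N4), almost all candidates therefore satisfy
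\begin{align*}
\dim(\mc{R}_0+\mc{W})\geq\min\{\dim(\mc{R}_0+\mc{U}_0)+r-r_0,\ \dim(\mc{R}_0+\mc{Z})\}\geq n-m+r\,.
\end{align*}

Lem.~\ref{lem:completion} completes a candidate with all these properties to a chain basis. So one element of $\Omega\times\mc{C}^{m-r}$ is a chain basis, and hence almost all are. Each of these chain bases has $r_0$ independent position entries in $\mc{U}_0$ and $r_1$ independent velocity entries in $\mc{U}_1$, and Lem.~\ref{lem:basis} applies.
\end{proof}

For ordinary state-space systems with position outputs, the conditions can be written in terms of familiar matrices.

\begin{corollary}\label{cor:standard}
Let $\vec{F}=\vec{I}$, $n=km$ and $r_1=0$, and write $\vec{C}=\vec{C}_0$ and $r=\rank\vec{C}$. The normal form of order $k$ exists iff
\begin{itemize}
\item[\upshape(i)] $\vec{C}\vec{A}^j\vec{B}=\vec{0}$ for $0\leq j\leq k-2$, and $\rank(\vec{C}\vec{A}^{k-1}\vec{B})\geq p+r-m$,
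\item[\upshape(ii)] $\rank\bmat{\vec{B}&\vec{A}\vec{B}&\cdots&\vec{A}^{k-1}\vec{B}}=kp$ and $\rank\bmat{\vec{C}^T&(\vec{C}\vec{A})^T&\cdots&(\vec{C}\vec{A}^{k-1})^T}=kr$,
\item[\upshape(iii)] $\rank\bmat{\lambda\vec{I}-\vec{A}&\vec{B}\\ \vec{C}&\vec{0}}\geq n-m+p+r$ for all $\lambda\in\Cx$.
\end{itemize}
In particular, for $k=2$ and no prescribed outputs, it exists iff
\begin{align}
\rank\bmat{\vec{B}&\vec{A}\vec{B}}=2p\qquad\text{and}\qquad \rank\bmat{\lambda\vec{I}-\vec{A}&\vec{B}}\geq n/2+p\quad\text{for all }\lambda\in\Cx\,.
\label{equ:corrected}
\end{align}
\end{corollary}
The translation is carried out in App.~\ref{app:standard}. Eq.~\eqref{equ:corrected} replaces the criterion of~\cite[Thm.~2.1]{mayet2021}. If $\vec{F}=\vec{I}$ and $\vec{A}$ is invertible, the corollary also covers velocity outputs: since $\vec{X}_1=\vec{X}_0\vec{A}$, it suffices to append the rows of $\vec{C}_1\vec{A}^{-1}$ to $\vec{C}$.

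\section{Numerical Implementation}\label{sec:num}
In~\cite{mayet2021} an invertible transformation is sought by minimizing a cost function. The last statement of Thm.~\ref{thm:main} makes this search unnecessary.
\begin{enumerate}
\item Solve the linear equations $\vec{z}_j\vec{B}=\vec{0}$ $(0\leq j\leq k-2)$ and $\vec{z}_{j-1}\vec{A}=\vec{z}_j\vec{F}$ $(1\leq j\leq k-2)$. The sequences $(\vec{z}_0\vec{F},\dots,\vec{z}_{k-2}\vec{F},\vec{z}_{k-2}\vec{A})$ make up $\mc{C}$.
\item Compute bases of $\mc{C}_0$, $\mc{C}_1$ and $\mc{C}_0\cap\mc{C}_1$, and the numbers $t$ and $r$. If $r>m$, there is no normal form.
\item Draw an element of $\Omega\times\mc{C}^{m-r}$ with random coefficients and arrange its entries as the rows of $\vec{T}$. If $\vec{T}$ is invertible, obtain $\vec{S}$ as in Lem.~\ref{lem:basis}.
\end{enumerate}
If a normal form exists, $\det\vec{T}$ is a nonzero polynomial of degree $n$ in the coefficients. Independent Gaussian coefficients then succeed with probability one. Independent uniform coefficients from $\{1,\dots,L\}$ fail with probability at most $n/L$~\cite{schwartz1980}. These statements refer to exact arithmetic.

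For rational data, existence can also be decided deterministically in polynomial time. Conditions (N1), (N2), (N4) and (N5) are rank tests on rational matrices of polynomial size. Condition (N3) states that the pencil appearing in it has at least $n-m+p+r$ nonzero invariant factors, and that the first $n-m+p+r$ of them are powers of $\lambda$. The Smith form over $\mathbb{Q}[\lambda]$ is computable in deterministic polynomial time~\cite{kaltofen1987}.

\subsection{Outputs Measuring Higher Derivatives}
It is natural to ask for a similar test when $\vec{y}_1$ is to measure a higher derivative. This runs into Edmonds' problem~\cite{edmonds1967}, which asks whether the span of given rational square matrices contains an invertible matrix. A deterministic polynomial-time algorithm for it would imply superpolynomial circuit lower bounds~\cite{kabanets2004}.

\begin{proposition}\label{prop:hard}
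Edmonds' problem reduces in polynomial time to the following question. Given $k$ and a rational system as in Eq.~\eqref{equ:sys}, is there a normal form of order $k$ with $\vec{y}_0=\hat{\vec{C}}_0\vec{q}$ and $\vec{y}_1=\hat{\vec{C}}_1\vec{q}^{(k-1)}$?
\end{proposition}
The reduction is given in App.~\ref{app:hard}. It lets $k$ grow with the data and makes no statement about a fixed order.

\section{Conclusion}
The real linear descriptor systems that admit a mechanical normal form of a given order with prescribed position and velocity outputs have been characterized by rank conditions. No regularity or minimality is needed, so the case of a singular mass matrix raised in~\cite{mayet2021} is included. A transformation is found by solving linear equations and making one random choice. How to use the remaining freedom to obtain a well-conditioned transformation is not addressed here.

\appendix
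\section{Proof of the Rank Formula}\label{app:rank}
Since $\nu_h$ tail entries lie in $\mc{Y}_h$, the left side of Eq.~\eqref{equ:rank} never exceeds the right side. Write the right side as $\dim\mc{L}+\mu$, where $0\leq\mu\leq(k-1)r$. It suffices to find one candidate whose tail entries have rank at least $\mu$ modulo $\mc{L}$, and one may assume $\mu\geq1$.

The formula has the shape of Rado's theorem on independent transversals~\cite{rado1942}, which does not apply directly because the entries are coupled. The coupling is overcome by a block Toeplitz matrix whose entries are powers chosen so that one term of a determinant dominates. A device of this kind is used for superregular matrices in coding theory~\cite{almeida2013}.

\subsection{Step 1: Reduction to Tails}
Let $\mc{D}_1$ and $\mc{D}_2$ be the spaces of tails of $\mc{C}_1$ and of $\mc{C}_0+\mc{C}_1$. It is enough to find $r$ elements of $\mc{D}_2$ whose entries have rank at least $\mu$ modulo $\mc{L}$ and of which the first $r_1$ start with a basis of $\mc{U}_1$.

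Indeed, fix groups I and II of a candidate with property (B). All elements of $\mc{D}_2$ start in $\mc{U}_1+\pi_1\mc{C}_0$. After a constant invertible recombination, which preserves the span of the entries, the first $r_1$ elements therefore start with the velocity entries of groups I and II, and the other $r_0-t$ start in $\pi_1\mc{C}_0$. Choose as group III chains of $\mc{C}_0$ with the latter velocity entries. The tail of a chain may be replaced by any tail with the same starting vector, and this does not affect membership in $\mc{C}_0$ or $\mc{C}_1$. Replacing all $r$ tails gives the desired candidate.

\subsection{Step 2: Polynomial Combinations}
Identify a sequence $(\vec{v}_1,\dots,\vec{v}_{k-1})$ with the polynomial $\sum_{i=0}^{k-2}\vec{v}_{i+1}\xi^i$, and compute modulo $\xi^{k-1}$. Let $\vec{d}=(\vec{d}_1,\dots,\vec{d}_s)^T$ be a spanning list of $\mc{D}_2$ with $s\geq r$, whose first $s_1$ members span $\mc{D}_1$. Let $\mc{H}$ be the space of real $r\times s$ polynomial matrices $\vec{H}(\xi)$ of degree at most $k-2$ such that $H_{ba}(0)=0$ whenever $b\leq r_1$ and $a>s_1$. The claim of this step is that the coefficients of $\vec{g}=\vec{H}\vec{d}$ have rank at least $\mu$ modulo $\mc{L}$ for one, and hence for almost all, $\vec{H}\in\mc{H}$.

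Denote the coefficient of $\xi^i$ in $\vec{d}_a$ by $\vec{d}[\alpha]$ with $\alpha=is+a$, and that of $\xi^j$ in $\vec{g}_b$ by $\vec{g}[\beta]$ with $\beta=js+b$. Give $\alpha$ the \emph{stage} $2i+1$ if $a\leq s_1$, and $2i+2$ otherwise. Give $\beta$ the stage $2j+1$ if $b\leq r_1$, and $2j+2$ otherwise. Stages are nondecreasing in $\alpha$ and in $\beta$. The vectors $\vec{d}[\alpha]$ of stage at most $h$ span $\mc{Y}_h$, and exactly $\nu_h$ indices $\beta$ have stage at most $h$.

Put $\varphi(x)=\sigma^x\tau^{x^2}$ with nonzero real parameters $\sigma,\tau$. Let the coefficient of $\xi^e$ in $H_{ba}$ be $\varphi(a-b-es)$, except where the definition of $\mc{H}$ requires zero. Then
\begin{align*}
\vec{g}[\beta]=\sum_\alpha\Theta_{\beta\alpha}\,\vec{d}[\alpha]\,,\qquad
\Theta_{\beta\alpha}=\begin{cases}\varphi(\alpha-\beta)&\text{if }\operatorname{stage}(\alpha)\leq\operatorname{stage}(\beta),\\ 0&\text{otherwise.}\end{cases}
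\end{align*}

Let $\beta_1<\dots<\beta_\mu$ be the $\mu$ largest indices $\beta$. If $\beta_\kappa$ has stage $h$, then $(k-1)r-\mu+\kappa\leq\nu_h$, and the definition of $\mu$ gives
\begin{align}
\kappa\leq\dim(\mc{L}+\mc{Y}_h)-\dim\mc{L}\,.
\label{equ:hall}
\end{align}
Let $\alpha_\kappa$ be the least index such that $\vec{d}[1],\dots,\vec{d}[\alpha_\kappa]$ have rank $\kappa$ modulo $\mc{L}$. By Eq.~\eqref{equ:hall}, it exists and its stage is at most that of $\beta_\kappa$. The vectors indexed by $I_0=\{\alpha_1,\dots,\alpha_\mu\}$ are independent modulo $\mc{L}$. In any other index set with $\mu$ elements and this property, the $\kappa$-th smallest element is at least $\alpha_\kappa$, so the sum of its elements is strictly larger.

In the exterior algebra of $\mc{V}/\mc{L}$, the Cauchy--Binet formula yields
\begin{align}
\vec{g}[\beta_1]\wedge\dots\wedge\vec{g}[\beta_\mu]
=\sum_{|I|=\mu}\sigma^{\sum_{\alpha\in I}\alpha-\sum_\kappa\beta_\kappa}\,D_I(\tau)\bigwedge_{\alpha\in I}\vec{d}[\alpha]\,,
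\label{equ:wedge}
\end{align}
where $D_I(\tau)$ is the minor of $\Theta$ with rows $\beta_1,\dots,\beta_\mu$ and columns $I$, evaluated at $\sigma=1$. No other term can cancel that of $I_0$, because of its power of $\sigma$. Each permutation $\psi$ contributes to $D_{I_0}$ either zero or $\pm\tau^{\sum_\kappa(\alpha_{\psi(\kappa)}-\beta_\kappa)^2}$. The identity contributes a nonzero term by the comparison of stages. Since both index sequences increase strictly, the rearrangement inequality shows that it is the only permutation with the least exponent. Hence $D_{I_0}\neq0$, and Eq.~\eqref{equ:wedge} is nonzero for suitable $\sigma$ and $\tau$. This proves the claim.

\subsection{Step 3: Return to Chains}
The members of $\vec{g}$ need not be tails of chains. To correct this, let $\mc{N}\subseteq\mc{D}_2$ be the space of tails of chains with zero position entry. If $(\vec{0},\vec{v}_1,\dots,\vec{v}_{k-1})$ is a chain, so is its shift $(\vec{0},\vec{0},\vec{v}_1,\dots,\vec{v}_{k-2})$. Hence $\mc{N}$ is closed under multiplication by polynomials in $\xi$. It also contains every tail that starts with zero.

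Consider two properties of a list $\vec{f}\in\mc{D}_1^{\,r_1}\times\mc{D}_2^{\,r-r_1}$: its first $r_1$ members start with a basis of $\mc{U}_1$, and it spans $\mc{D}_2$ modulo $\mc{N}$. The tails of a candidate with property (B) have both. For the second, note that a chain of $\mc{C}_0$ differs from a combination of groups I and III by a chain with zero position entry, and a chain of $\mc{C}_1$ differs from a combination of groups I and II by a chain with zero velocity entry.

The linear map $\vec{H}\mapsto\vec{H}(0)\vec{d}$ sends $\mc{H}$ onto $\mc{D}_1^{\,r_1}\times\mc{D}_2^{\,r-r_1}$. One can therefore choose $\vec{H}$ such that the claim of Step 2 holds and $\vec{f}=\vec{H}(0)\vec{d}$ has both properties. Write $\vec{d}=\vec{P}\vec{f}+\vec{\eta}$ with a constant matrix $\vec{P}$ and $\vec{\eta}\in\mc{N}^s$. With $\vec{\Delta}=\vec{H}-\vec{H}(0)$ and $\vec{Q}=\vec{I}+\vec{\Delta}\vec{P}$ one has $\vec{g}=\vec{Q}\vec{f}+\vec{\Delta}\vec{\eta}$. As $\vec{Q}(0)=\vec{I}$, the matrix $\vec{Q}$ is invertible modulo $\xi^{k-1}$, and
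\begin{align*}
\vec{Q}^{-1}\vec{g}=\vec{f}+\vec{Q}^{-1}\vec{\Delta}\vec{\eta}\in\mc{D}_2^{\,r}\,.
\end{align*}
This list has the same starting vectors as $\vec{f}$, because $\vec{\Delta}(0)=\vec{0}$. Its coefficients span the same space as those of $\vec{g}$, because each of the two lists is a polynomial combination of the other. It thus meets the requirements of Step 1. \qed

\section{Proof of the Completion Lemma}\label{app:completion}
It is enough to show that, for $\rho<m$, one chain can be added such that the hypotheses hold with $\rho+1$ in place of $\rho$. For $\rho=0$ the lemma can also be deduced from~\cite{deteran2015}. The argument below uses only the Kronecker form.

\subsection{Step 1: Passing to the Quotient}
Let $\bar\Gamma$ be the image of $\Gamma$ in $(\mc{V}/\mc{W})^2$. Every chain of $\bar\Gamma$ is the image of a chain of $\Gamma$. To see this, choose representatives $\vec{v}_j$ with $(\vec{v}_{j-1},\vec{v}_j+\vec{w}_j)\in\Gamma$ and $\vec{w}_j\in\mc{W}$ for $1\leq j<k$. It suffices to find $\vec{f}_0,\dots,\vec{f}_{k-1}\in\mc{W}$ with $(\vec{f}_{j-1},\vec{f}_j+\vec{w}_j)\in\Gamma$, since the differences $\vec{v}_j-\vec{f}_j$ then form a chain. By linearity one may assume that only one $\vec{w}_h$ is nonzero, and that it is the entry $\vec{c}_i$ of one of the given chains $(\vec{c}_0,\dots,\vec{c}_{k-1})$. There are two cases:
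\begin{itemize}
\item If $i\geq h$, take $\vec{f}_j=\vec{c}_{i-h+j}$ for $j<h$ and $\vec{f}_j=\vec{0}$ for $j\geq h$.
\item If $i<h$, take $\vec{f}_j=\vec{0}$ for $j<h$ and $\vec{f}_j=-\vec{c}_{i-h+j}$ for $j\geq h$.
\end{itemize}

The quotient has dimension $k(m-\rho)$, it is spanned by the entries of its chains, and its spaces $\mc{R}_\lambda$ are the images of the original ones. Replacing $\Gamma$ by $\bar\Gamma$ and $m$ by $m-\rho$, one may thus assume $\rho=0$ and $m\geq1$. Let $\Lambda$ be the set of $\lambda\in\Cx\cup\{\infty\}$ with $\codim\mc{R}_\lambda=m$. What is needed is a chain with independent entries that has, for each $\lambda\in\Lambda$, an entry outside $\mc{R}_\lambda$.

\subsection{Step 2: Choice of the Next Chain}
Apply the real Kronecker form~\cite[Ch.~XII]{gantmacher1959} to a pencil with rows $\lambda\vec{v}-\vec{w}$, where $(\vec{v},\vec{w})$ runs through a basis of $\Gamma$. It splits $\mc{V}$ and $\Gamma$ into a direct sum of blocks of four types:
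\begin{itemize}
\item[(a)] the pairs $(\vec{v},\vec{v}\vec{J})$ for a square matrix $\vec{J}$,
\item[(b)] the pairs $(\vec{v}\vec{N},\vec{v})$ for a nilpotent matrix $\vec{N}$,
\item[(c)] the span of $(\vec{e}_i,\vec{e}_{i+1})$, $1\leq i<d$, on a space with basis $\vec{e}_1,\dots,\vec{e}_d$, where $d\geq1$,
\item[(d)] the span of the pairs in (c) together with $(\vec{0},\vec{e}_1)$ and $(\vec{e}_d,\vec{0})$.
\end{itemize}
Type (a) contributes to $\codim\mc{R}_\lambda$ the geometric multiplicity of $\lambda$ as an eigenvalue of $\vec{J}$. Type (b) contributes $\dim\ker\vec{N}$ at $\infty$ and nothing elsewhere. Type (c) contributes one at every $\lambda$, and type (d) contributes nothing. A block of type (c) with $d<k$ has no nonzero chain. Since the entries of the chains span $\mc{V}$, all blocks of type (c) have $d\geq k$.

If there are $m$ blocks of type (c), they fill $\mc{V}$ and have $d=k$. The chain $(\vec{e}_1,\dots,\vec{e}_k)$ of any one of them is then suitable. Otherwise there are fewer than $m$, and $\Lambda$ is finite. For each $\lambda\in\Lambda$, the real chains with all entries in $\mc{R}_\lambda$ form a proper subspace of $\mc{C}$, again because the entries span $\mc{V}$. Almost all chains avoid these subspaces. It only remains to exhibit one chain with independent entries.

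A block of type (c) provides such a chain, so assume that there is none. A block of type (d) contains the pairs $(\vec{e}_i,\vec{e}_{i+1}+a_i\vec{e}_1)$, $1\leq i\leq d$, where $\vec{e}_{d+1}=\vec{0}$ and the $a_i$ are arbitrary. They span a relation of type (a) whose matrix is a companion matrix with arbitrary characteristic polynomial. Give it simple real eigenvalues that occur in no other block. In this way $\Gamma$ is seen to contain a direct sum, on all of $\mc{V}$, of one relation of type (a) and one of type (b), where all geometric multiplicities of $\vec{J}$ and of $\vec{N}$ are at most $m$.

The degrees $d_J$ and $d_N$ of the two minimal polynomials then satisfy $m(d_J+d_N)\geq km$. Choose vectors $\vec{v}$ and $\vec{w}$ in the two summands whose annihilating polynomials are these minimal polynomials. The vectors $\vec{v}_j=\vec{v}\vec{J}^j+\vec{w}\vec{N}^{k-1-j}$ form a chain. If $\sum_jf_j\vec{v}_j=\vec{0}$, the first summand shows that $f(\xi)=\sum_jf_j\xi^j$ is divisible by a polynomial of degree $d_J$. The second shows that $f_j=0$ for $j\geq k-d_N$. Since $k-d_N\leq d_J$, it follows that $f=0$. \qed

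\section{Ordinary State-Space Systems}\label{app:standard}
This appendix proves Cor.~\ref{cor:standard}. For $\vec{F}=\vec{I}$, the chains are the sequences $(\vec{v},\vec{v}\vec{A},\dots,\vec{v}\vec{A}^{k-1})$ with $\vec{v}\vec{A}^j\vec{B}=\vec{0}$ for $j\leq k-2$, and $\mc{R}_\infty$ is the left nullspace of $\vec{B}$. As $\Gamma$ contains no pair $(\vec{0},\vec{w})$ with $\vec{w}\neq\vec{0}$, only the types (a) and (c) of App.~\ref{app:completion} occur. There are $\codim\mc{R}_\infty=p$ blocks of type (c), say of sizes $d_1,\dots,d_p$. Computing the dimension of the space of chains with $k+1$ entries, once directly and once block by block, gives
\begin{align*}
n-\rank\bmat{\vec{B}&\cdots&\vec{A}^{k-1}\vec{B}}=n-\sum_{i=1}^p\min\{d_i,k\}\,.
\end{align*}
The equality $\sum_j\pi_j\mc{C}=\mc{V}$ holds iff all $d_i\geq k$, which is therefore the first half of (ii). The rest of (N1) is the first half of (i). Assume both from now on.

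Since $r_1=0$, one has $t=0$ and $r=r_0$, and all chains of $\mc{C}_1$ have zero tail. Thus $\mc{Y}_h$ is spanned by the rows of $\vec{C}\vec{A}^j$ for $1\leq j\leq h/2$. The inequalities involving $\mc{Z}\supseteq\mc{U}_0$ follow from those involving $\mc{U}_0$. Hence (N2) is the second half of (ii), and (N3) together with (N4) is (iii). The first two inequalities of (N5) follow from $kp\leq n$. The third reads $p-\rank(\vec{C}\vec{A}^{k-1}\vec{B})\leq m-r$, which is the second half of (i). \qed

\section{Examples}\label{app:examples}
All examples have $\vec{F}=\vec{I}$ and $k=2$.

\subsection{The Criterion of Mayet and Kammermeier}
Thm.~2.1 of~\cite{mayet2021} has two conditions. The first is equivalent to $\rank\bmat{\vec{B}&\vec{A}\vec{B}}=2p$. The second is $\rank\vec{G}\geq n/2-p$, where $\vec{G}$ is the compression of $\vec{A}$ to the orthogonal complement of the range of $\bmat{\vec{B}&\vec{A}\vec{B}}$. Let
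\begin{align*}
\vec{A}'=\bmat{0&0&0&0\\1&0&0&0\\0&0&1&0\\0&0&0&1},\qquad
\vec{A}''=\bmat{0&0&0&0\\1&0&0&0\\0&1&0&0\\0&0&0&0},\qquad
\vec{B}=\bmat{1\\0\\0\\0}.
\end{align*}
In both cases the first condition holds, $n/2-p=1$, and $\vec{G}$ is the lower right $2\times2$ block. For $\vec{A}'$ one has $\vec{G}=\vec{I}$, but $\rank\bmat{\vec{I}-\vec{A}'&\vec{B}}=2<3$, so no transformation exists. For $\vec{A}''$ one has $\vec{G}=\vec{0}$, but $\vec{q}=(x_3,\,x_2-x_4)^T$ with $\dot{\vec{q}}=(x_2,\,x_1)^T$ defines a valid transformation.

\subsection{Obstructions Caused by the Outputs}
Two decoupled triple integrators, each with its own input and position output, form a controllable and observable system with $m=3$, $p=r=2$ and $\vec{C}\vec{B}=\vec{0}$. Since $\vec{C}\vec{A}\vec{B}=\vec{0}$, condition (i) of Cor.~\ref{cor:standard} fails. The result of~\cite{salimbahrami2004} thus does not carry over to several inputs and outputs.

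Position and velocity outputs also cannot be tested separately. Let $\vec{A}=\operatorname{diag}(1,2,3,4)$, $\vec{B}=\vec{0}$, $\vec{c}=\bmat{1&1&1&1}$, $\vec{C}_0=\vec{c}$ and $\vec{C}_1=\vec{c}\vec{A}^2$. The position entries $\vec{c},\vec{c}\vec{A}^2$ give a normal form for $\vec{y}_0$ alone, and $\vec{c}\vec{A},\vec{c}\vec{A}^3$ give one for $\vec{y}_1$ alone. For both together one has $r=2$ and $\mc{Z}+\mc{Y}_2=\spn\{\vec{c},\vec{c}\vec{A},\vec{c}\vec{A}^2\}$, which violates (N2).

\section{Reduction from Edmonds' Problem}\label{app:hard}
This appendix proves Prop.~\ref{prop:hard}. Lem.~\ref{lem:basis} holds with the same proof when velocity entries are replaced by last entries. Every linear relation arises from a system without inputs, so it suffices to specify $\Gamma$, $\mc{U}_0$ and $\mc{U}_1$.

Let $\vec{E}_1,\dots,\vec{E}_s\in\mathbb{Q}^{d\times d}$ be given, and put $\vec{E}(\vec{\theta})=\sum_a\theta_a\vec{E}_a$ and $k=d+2$. Take $s$ blocks of type (c) with bases $\vec{e}_{a,0},\dots,\vec{e}_{a,2k-1}$. Let $\mc{G}$ be the kernel of the linear map on $\spn\{\vec{e}_{a,j}:1\leq j\leq d\}$ that sends $\vec{e}_{a,j}$ to row $j$ of $\vec{E}_a$. Set
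\begin{align*}
\mc{U}_0=\mc{G}\oplus\spn\{\vec{e}_{a,0}\}\,,\qquad \mc{U}_1=\spn\{\vec{e}_{a,k-1}\}\,,\qquad r_0=\dim\mc{U}_0\,,\qquad \rho=r_0+s-1\,.
\end{align*}
Let $\vec{c}(\vec{\theta})$ be the chain with entries $\sum_a\theta_a\vec{e}_{a,j}$, $0\leq j<k$. Its $d$ inner entries are independent modulo $\mc{U}_0\oplus\mc{U}_1$ iff $\vec{E}(\vec{\theta})$ is invertible.

Add $r_0-1$ blocks of type (b) and $s-1$ blocks of type (a), each given by one nilpotent Jordan block of size $k-1$. Each of the former has a chain that consists of zero followed by a basis of the block. Each of the latter has a chain that consists of a basis followed by zero. Let $n_0$ be the dimension reached so far, and put $m=n_0+\rho+1$. Finally add two blocks of type (a): an identity matrix of size $m-\rho$, and one Jordan block with eigenvalue $2$ that brings the dimension up to $km$. The construction takes polynomial time. The entries of the chains span $\mc{V}$, and
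\begin{align}
\codim(\mc{R}_1+\mc{U}_0+\mc{U}_1)=m-\rho\,,\qquad \codim\mc{R}_\lambda\leq n_0+1=m-\rho\quad(\lambda\neq1)\,.
\label{equ:gadget}
\end{align}

Suppose that $\vec{E}(\vec{\theta})$ is invertible. Extend the first entry of $\vec{c}(\vec{\theta})$ to a basis of $\mc{U}_0$ and its last entry to a basis of $\mc{U}_1$. Each of the $r_0-1$ new vectors of $\mc{U}_0$ starts a chain in the blocks of type (c). Add to this chain the chain of a separate nilpotent block of type (b). Each of the $s-1$ new vectors of $\mc{U}_1$ ends a chain in the blocks of type (c). Add to this chain the chain of a separate nilpotent block of type (a). Together with $\vec{c}(\vec{\theta})$ this gives $\rho$ chains. Projection onto the nilpotent blocks shows that a dependence among their entries could involve only the two bases and the inner entries of $\vec{c}(\vec{\theta})$, and these are independent. By Eq.~\eqref{equ:gadget} and Lem.~\ref{lem:completion}, the normal form exists.

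Conversely, let $\mc{S}$ be spanned by a chain basis with $\mc{U}_0\subseteq\pi_0\mc{S}$ and $\mc{U}_1\subseteq\pi_{k-1}\mc{S}$. Let $\mc{S}_0$ and $\mc{S}_1$ consist of the chains of $\mc{S}$ that start in $\mc{U}_0$ and that end in $\mc{U}_1$, respectively. Their dimensions are $r_0$ and $s$. By Eq.~\eqref{equ:cong}, $\pi_0$ maps $\mc{S}$ onto $\mc{V}/(\mc{R}_1+\mc{U}_0+\mc{U}_1)$, and this map vanishes on $\mc{S}_0+\mc{S}_1$. Eq.~\eqref{equ:gadget} gives $\dim(\mc{S}_0+\mc{S}_1)\leq\rho<r_0+s$, so $\mc{S}_0\cap\mc{S}_1$ contains a nonzero chain. In a block of type (a) a chain is determined by its first entry, and in a block of type (b) or (c) by its last entry. This chain is therefore some $\vec{c}(\vec{\theta})$. Its inner entries are nonzero vectors of $\pi_1\mc{S},\dots,\pi_{k-2}\mc{S}$, so they are independent modulo $\mc{U}_0\oplus\mc{U}_1$. Hence $\vec{E}(\vec{\theta})$ is invertible. \qed

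\end{document}
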